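# Random projections of random manifolds under adaptive search

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of random projections needed to preserve every distance on a manifold grows with its volume. An algorithm, however, meets only the points that it finds, and it may choose them adaptively, knowing the projection. We determine how many projections withstand such a search on the $K$ dimensional Gaussian random manifolds of Lahiri, Gao and Ganguli, at small distortion $\epsilon$ and in high ambient dimension. If the search makes $Q>K$ queries, with unlimited computation, the answer is of order $\Lambda/\epsilon^2$. Here $\Lambda=2\ln Q+K\ln(ep)$, and $p$ is the largest integer $p\le K$ with $\binom{K+p}{p}\le Q$. The upper bound holds at every volume $\mathcal V$, even infinite. The lower bound holds for large $\Lambda$ and $Q\le4^K\mathcal V$, and the leading constant is $1$ when $\Lambda/K\to\infty$. In particular, $O(K/\epsilon^2)$ projections withstand polynomially many queries. The upper bound extends, up to a constant, to Matérn manifolds of every smoothness $\mu\ne1$. At $\mu=1$, the border of differentiability, it fails exponentially: order $Q/\epsilon^2$ projections are needed.

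## 1 Introduction

Dimensionality reduction is useful when a computation on compressed data gives nearly the same result as it would on the original data. For data on a manifold, the usual way to ensure this is to preserve the length of every chord. Random projections do so, and the number required has been bounded in terms of dimension, volume and curvature by Baraniuk and Wakin [3], Clarkson [6], and several later works [9, 11, 13]. All of these bounds grow with the logarithm of the volume, as does a recent bound for Gaussian kernel distances [10]. For a guarantee on all chords, such growth is unavoidable [14].

Lahiri, Gao and Ganguli [16] asked how many projections are needed in practice. They introduced an ensemble of Gaussian random manifolds, of dimension $K$ and volume $\mathcal V$ in units of the correlation length, on which theory and simulation can be compared. They derived an approximate bound, and their simulations suggested the much smaller number $(1.2\ln\mathcal V+2.5K)/\epsilon^2$ for distortion $\epsilon$.

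When $K$ or $\mathcal V$ is large, neither a simulation nor a learning algorithm can visit every chord. If it visits $Q$ points fixed in advance, the Johnson–Lindenstrauss lemma [15] requires only $O(\ln Q/\epsilon^2)$ projections. But gradient descent, active learning and adversarial search choose each point after seeing the previous ones, so that lemma does not apply. The general guarantee for $Q$ adaptive queries costs $Q/\epsilon^2$ projections (see [24]), and linear sketches of Euclidean space can be broken by polynomially many queries [7, 12]. For integer grids, Bogdanov, Rosen, Vafa and Vaikuntanathan [5] gave evidence that badly contracted vectors exist but are hard to find. Their hardness results concern restricted algorithms or assume that lattice problems are hard. Search on a single Gaussian function over a large domain was studied in [25].

Here we show that, on the ensemble of [16], the question has an unconditional answer. For $Q\ge K+1$, define

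$$p=\max\Big\{j\le K:\tbinom{K+j}{j}\le Q\Big\},\qquad \Lambda=2\ln Q+K\ln(ep). \tag{1}$$

Consider a projection from $N$ to $M$ dimensions, with $\Lambda\ll M\le N/2$. When $Q\le4^K\mathcal V$ and $\Lambda$ is large, the greatest distortion that $Q$ queries can find is of order

$$\sqrt{\Lambda\,(1/M-1/N)}.$$

This expression is asymptotically exact when $\Lambda/K\to\infty$. The upper bound needs no restriction on the volume. Thus, against polynomially many queries, even an infinite curved manifold costs only a constant factor more than one of its tangent planes.

Randomness of the manifold does not by itself explain this. Among Matérn ensembles, we prove the same upper bound, up to a constant, for every smoothness but one. At that one value, adaptivity is as harmful as it can be.

## 2 Setting and overall strategy

We first describe the manifolds (Section 2.1) and the searches (Section 2.2), and then outline the argument (Section 2.3). The letters $c,C$ denote positive universal constants, unless a dependence is indicated.

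### 2.1 Ensembles of random manifolds

Intrinsic coordinates range over a box in $\mathbb R^K$ with sides $1\le L_\alpha\le\infty$, measured in correlation lengths, and $\mathcal V=\prod_\alpha L_\alpha$. The embedding $\phi:\mathbb R^K\to\mathbb R^N$ has independent centered Gaussian coordinates with covariance

$$k(|x-y|)=\int e^{-s|x-y|^2/2}\,d\nu(s),$$

where $\nu$ is a probability measure. The *Gaussian ensemble* of [16] is $\nu=\delta_1$, up to an irrelevant overall scale. The *Matérn ensemble* of smoothness $\mu>0$ has $d\nu\propto s^{-\mu-1}e^{-1/s}ds$.

Let $\mathcal F$ have an orthonormal basis $f_\alpha$, $\alpha\in\mathbb N^K$, and set

$$\Phi(x)=e^{-|x|^2/2}\sum_\alpha\frac{x^\alpha}{\sqrt{\alpha!}}f_\alpha,\qquad\text{so that}\qquad\langle\Phi(x),\Phi(y)\rangle=e^{-|x-y|^2/2}.$$

The part of $\Phi(x)$ of degree $|\alpha|=j$ has squared norm $\mathbb P[\mathrm{Poisson}(|x|^2)=j]$. The degree $j$ parts of $\Phi(x)$ and $\Phi(y)$ make an angle with cosine $\cos^j\angle(x,y)$. The vectors $\Phi(x)$ span a dense subspace, so translations of $\mathbb R^K$ act on $\mathcal F$ by unitary maps.

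Let $\Psi(x)\in\mathcal H=L^2(\nu;\mathcal F)$ be the function $s\mapsto\Phi(\sqrt s\,x)$. Then $\phi(x)=G\Psi(x)$, where $G$ consists of $N$ independent isonormal processes on $\mathcal H$. We call

$$u(x,y)=\frac{\Psi(x)-\Psi(y)}{|\Psi(x)-\Psi(y)|}$$

a *unit chord*.

### 2.2 Distortion found by a search

Let $A$ be an $M\times N$ matrix with orthonormal rows, independent of $\phi$. **We assume $N\ge2M$ throughout.** The distortion of a chord is

$$\mathcal D(x,y)=\left|\sqrt{\frac NM}\,\frac{|A(\phi(x)-\phi(y))|}{|\phi(x)-\phi(y)|}-1\right|.$$

A *search* knows $A$ and the ensemble. It makes $Q$ queries and then names two distinct points. A query returns the exact vector $\phi(x)\in\mathbb R^N$ at a chosen point. In the Gaussian ensemble it may instead return a directional derivative of any order. Each choice is an arbitrary measurable function of $A$, the earlier answers and independent randomness.

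We write $M^*(\epsilon,\delta,Q)$ for the least $M$ at which every search names a pair with $\mathcal D>\epsilon$ with probability at most $\delta$.

By rotation invariance we may assume that $A$ keeps the first $M$ coordinates. Put

$$\sigma^2=\frac1M-\frac1N\in\Big[\frac1{2M},\frac1M\Big],\qquad Y(h)=\frac{|AGh|^2}{M}-\frac{|Gh|^2}{N},\qquad Y_0(h)=\frac{|Gh|^2}{N}-|h|^2.$$

For $u=u(x,y)$ we have

$$\mathcal D(x,y)=\Big|\sqrt{1+Y(u)/(1+Y_0(u))}-1\Big|. \tag{2}$$

Both $Y$ and $Y_0$ have the form $\sum_iw_i((Gh)_i^2-|h|^2)$, with $\sum w_i^2\le\sigma^2$ and $\max|w_i|\le\sigma^2$. For $Y$, the weights sum to zero, $\sum w_i^2=\sigma^2$, and $w_i=\sigma^2$ for $i\le M$.

A standard Gaussian $Z$ satisfies $\ln\mathbb Ee^{a(Z^2-1)}\le a^2/(1-2|a|)$ for $|a|<1/2$. As in [17], Chernoff's bound then gives, for either form and any fixed $h$ with $|h|\le b$,

$$\mathbb P\big[|Y(h)|>b^2(2\sigma\sqrt\zeta+2\sigma^2\zeta)\big]\le2e^{-\zeta}. \tag{3}$$

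For upper bounds, we count the two named points as two more queries. Each query asks for $Gh$, for some $h\in\mathcal H$. We may assume that these vectors are linearly independent, by replacing any redundant query with a fresh one.

Gram–Schmidt turns them into orthonormal vectors $e_1,\dots,e_{Q+2}$, where $e_t$ is determined before answer $t$. Let $P_t$ project onto the first $t$ of them, and let $P$ project onto their full span $E$. By successive Gaussian conditioning, after $t$ answers $G$ is still isonormal on the orthogonal complement of $e_1,\dots,e_t$. Hence each $\xi_t=Ge_t$ is standard Gaussian in $\mathbb R^N$, independently of the past.

In this basis, $G$ restricted to $E$ is therefore a standard Gaussian matrix. By (3) and a net of the sphere, with probability at least $1-\delta$,

$$\sup_{h\in E,\,|h|=1}\big(|Y(h)|+|Y_0(h)|\big)\le C\sigma\sqrt{Q+\ln(1/\delta)}, \tag{4}$$

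provided that $M\ge Q+\ln(1/\delta)$. This is the general guarantee with $Q/\epsilon^2$ projections.

### 2.3 Strategy for handling adaptivity

Exact answers allow extrapolation far beyond the queried points. Yet everything a search learns is contained in the subspace $E$. In Section 3 we bound how much of the manifold can correlate with any subspace of that dimension.

This visible region depends on the answers, so an ordinary union bound over it is invalid. In Section 4 we build a net of the region while the search runs, entering each point just before it becomes visible. Martingale inequalities apply to such a net.

Section 5 combines these steps and gives searches that match the bounds. The derivations are in the appendices.

## 3 The part of a manifold that a search can see

**Lemma 1.** *Suppose that $\nu$ is supported on $[1,\infty)$, $Q\ge K+1$ and $0<\gamma\le1/2$. Let $P$ project onto any subspace of $\mathcal H$ of dimension at most $2Q$. Then the visible set*

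$$\{x\in\mathbb R^K:|P\Psi(x)|\ge\gamma\}$$

*is covered by at most $8Q\gamma^{-4}e^{K/2}$ balls of radius $C\sqrt{p/\gamma}$.*

The two terms in (1) come from the number of balls and from their radius. A search can spread its queries over $Q$ distant regions. It can also spend $\binom{K+p}{p}$ of them on a Taylor polynomial of degree $p$, which predicts the manifold to a distance of order $\sqrt p$. The lemma says that no other choice of queries sees substantially more.

For polynomial $Q$, near orthogonality of distant points gives only the radius $\sqrt{\ln Q}$, which is unbounded. The proof in Appendix A reaches a bounded radius by finding a center from which many visible points lie in nearly orthogonal directions.

## 4 Bounding the distortion of adaptively chosen chords

Call a random vector $\psi=\sum_ta_te_t$ *predictable* if each $a_t$ is determined before answer $t$. Then $G\psi=\sum_ta_t\xi_t$. Fixed linear combinations of predictable vectors are predictable.

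**Lemma 2.** *For predictable $\psi$ and $b,\zeta>0$,*

$$\mathbb P\big[\,|\psi|\le b\ \text{ and }\ |Y(\psi)|>b^2(2\sigma\sqrt\zeta+2\sigma^2\zeta)\big]\le2e^{-\zeta}.$$

*The same holds for $Y_0$.*

The chord that a search finally selects need not be predictable, so we approximate it. A *predictable $\eta$-net* is a list of predictable vectors, of deterministic length, such that every $Pu(x,y)$ is within $\eta$ of a member. This is a form of the sequential covers used in online learning [4, 18].

**Lemma 3.** *Suppose that $\nu$ is supported on $[1,T]$, $Q\ge K+1$ and $0<\eta\le1/2$. Every search has a predictable $\eta$-net of length at most $Q^2p^K(T/\eta)^{CK}$. All coefficients of its members vanish before the first time $t$ at which $\sup_x|P_t\Psi(x)|>\eta^2/(256T)$.*

Chaining over these nets controls all chords that the search meets, both long and short.

**Lemma 4.** *Let $\Lambda_0\ge K$. Suppose that, for every $0<\eta\le1/2$, a search has a predictable $\eta$-net of length at most $e^{\Lambda_0}\eta^{-C_0K}$. Put $\zeta=\Lambda_0+\ln(1/\delta)$. There is a constant $C$, depending only on $C_0$, such that the following holds if $M\ge C\zeta$. With probability at least $1-\delta$, all pairs of evaluated or named points satisfy*

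$$\mathcal D(x,y)\le\sigma\big(\sqrt\zeta+C\sqrt K\big)+C\sigma^2\zeta. \tag{5}$$

These three lemmas are proved in Appendix B.

## 5 Assembling the results

### 5.1 An upper bound for every search

Take $T=1$ in Lemma 3 and $\Lambda_0=\Lambda$ in Lemma 4. This proves the following theorem.

**Theorem 1.** *Consider the Gaussian ensemble, with any volume $\mathcal V\le\infty$. Let $Q\ge K+1$, $0<\delta<1$, $\zeta=\Lambda+\ln(1/\delta)$ and $C\zeta\le M\le N/2$. For every search with $Q$ queries, with probability at least $1-\delta$, the bound (5) holds for all pairs of evaluated or named points.*

### 5.2 A search that attains the bound

**Theorem 2.** *For every $0<\theta<1/2$ there are $c_\theta,C_\theta>0$ with the following property. Consider the Gaussian ensemble, with $K+1\le Q\le4^K\mathcal V$, $\Lambda\ge C_\theta$ and $C_\theta\le M\le N/2$. Some search evaluates $\phi$ at no more than $Q$ fixed points and, with probability at least $1-\theta$, names a pair with*

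$$\mathcal D\ge c_\theta\min\{\sigma\sqrt\Lambda,\,1\}.$$

*If also $\Lambda\ge C_\theta K$, this improves to*

$$\mathcal D\ge\min\{(1-\theta)\,\sigma\sqrt\Lambda,\;c_\theta\}.$$

The proof is in Appendix C. Only the final choice of a pair depends on the answers. Thus, when $\Lambda/K$ is large, further rounds of adaptivity gain nothing to leading order.

**Corollary.** *Fix $0<\delta<1$ and consider the Gaussian ensemble with $K+1\le Q\le4^K\mathcal V$. Let $\epsilon\to0$, $\Lambda\to\infty$ and $N\epsilon^2/\Lambda\to\infty$. Then $M^*(\epsilon,\delta,Q)\asymp\Lambda/\epsilon^2$. If also $\Lambda/K\to\infty$, then*

$$M^*(\epsilon,\delta,Q)=(1+o(1))\,\frac{2\ln Q+K\ln p}{\epsilon^2}. \tag{6}$$

*Proof.* For $M=O(\Lambda/\epsilon^2)$ we have $\sigma^2=(1-o(1))/M$. Theorem 1 gives the upper bounds. Theorem 2, with $\theta<1-\delta$ arbitrarily small, excludes the values of $M$ below the claimed thresholds that are at least $C_\theta$. For each $M<C_\theta$, the distortion of a fixed chord converges in law to $|\sqrt{\chi_M^2/M}-1|$. It therefore exceeds $\epsilon$ with probability tending to one. ∎

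Under the hypotheses of the corollary, there are three notable regimes.

| Number of queries | $\epsilon^2M^*$ |
|---|---|
| $K<Q\le K^a$, with $a$ fixed | $\Theta(K)$ |
| $Q=\exp(K^a)$, with $0<a<1$ fixed | $(a+o(1))\,K\ln K$ |
| $4^K\le Q\le4^K\mathcal V$ | $(1+o(1))(2\ln Q+K\ln K)$ |

### 5.3 Smooth, rough and critical manifolds

**Theorem 3.** *Consider the Matérn ensemble of smoothness $\mu$, with any volume, point queries, and $M\le N/2$.*

*(a) Let $\mu\ne1$, $Q\ge K+1$ and $M\ge C_\mu(\Lambda+\ln(1/\delta))$. For every search, with probability at least $1-\delta$, all pairs of evaluated or named points satisfy*

$$\mathcal D\le C_\mu\sqrt{(\Lambda+\ln(1/\delta))/M}.$$

*(b) Let $\mu=1$ and $K\ge1$. Some search with at most $Q$ queries names a pair with*

$$\mathcal D\ge c\min\{\sqrt{Q/M},\,1\},$$

*with probability tending to one as $\min(Q,M)\to\infty$.*

Part (b) matches the general bound (4). At fixed $K$, the required number of projections is thus at most logarithmic in $Q$ on both sides of $\mu=1$, and linear in $Q$ at $\mu=1$.

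The reason is that, for $\mu\neq1$, each chord gets most of its length from a bounded range of scales. For $\mu=1$, a short chord receives equal contributions from many scales, and the search can bias them one at a time. This resembles greedy descent in a branching random walk [1]. The proof is in Appendix D.

## 6 Discussion

### 6.1 Distortion that exists and distortion that can be found

At finite volume, Theorem 2 with $Q=\lfloor4^K\mathcal V\rfloor$ applies with $\Lambda\ge2\ln\mathcal V+K\ln K$. Fix a small $\epsilon$, take $M$ to be a large multiple of $K/\epsilon^2$, and let $K\to\infty$. With high probability the manifold then has chords whose distortion is bounded below independently of $\epsilon$. By Theorem 1, a search with a given polynomial budget finds none above $\epsilon$, once the multiple is large enough.

This limits what simulations can establish. An experiment that inspects polynomially many points will observe $\epsilon^2M=O(K)$, however cleverly it looks for bad chords. For the same reason, that many projections suffice for an algorithm with the same access to the manifold.

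### 6.2 The critical spectrum

On a bounded box, the Matérn covariance has eigenvalues of order $n^{-1-2\mu/K}$. The exceptional case in Theorem 3 is therefore the spectrum $n^{-1-2/K}$. Stringer et al. [19] identified this spectrum as the border of differentiability for neural codes, and reported spectra close to it in visual cortex. Neural recording was one motivation of [16], so the coincidence may deserve study. Our theorem concerns only the Gaussian model.

### 6.3 Scope of the bounds

The upper bounds assume that the manifold is known only through queries. They remain valid if independent noise is added to the answers. The lower bounds use exact answers at nearby points, and Theorem 2 also uses unlimited computation.

We have not determined the constant multiplying $K$ when $\Lambda/K$ stays bounded. We also do not claim that Theorem 3(a) is tight.

## Appendix A. Covering the visible set

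We prove Lemma 1. Let $\pi$ be a probability measure on vectors $v$ with $|Pv|\ge\gamma$. Cauchy–Schwarz in the Hilbert–Schmidt norm, applied to $P$ and $\int v\otimes v\,d\pi$, gives Welch's inequality [23]:

$$\gamma^4\le2Q\iint\langle v,v'\rangle^2\,d\pi(v)\,d\pi(v'). \tag{7}$$

### A.1 A coarse cover

Put $\ell=\ln(4Q/\gamma^4)$ and $R^2=\min(\ell,9K)$. Take $n$ visible points at mutual distances at least $R$. Apply (7) to the uniform measure on their images under $\Psi$, using $\langle\Psi(x),\Psi(y)\rangle^2\le e^{-|x-y|^2}$.

If $R^2=\ell$, the double integral is at most $1/n+\gamma^4/(4Q)$.

If $R^2=9K$, a volume comparison shows that at most $(2i+3)^K$ of the points lie within $(i+1)R$ of any one of them. Since $\sum_{i\ge1}(2i+3)^Ke^{-9Ki^2}<1$, the double integral is at most $2/n$.

In both cases $n\le4Q/\gamma^4$. Hence that many balls of radius $R$ cover the visible set.

Put $q=2p/\gamma\ge4p$ and $b=K/q$. If $b\le100$, then $R^2\le900q$ and the lemma follows. Assume now that $b>100$. Then $p<K$, and the maximality of $p$ gives

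$$Q<\binom{K+p+1}{p+1}\le\Big(\frac{2eK}{p+1}\Big)^{p+1}\le(2eb)^q.$$

Also $\ln(4/\gamma^4)\le4/\gamma\le2q$, so $\ell\le2q\ln b$. With $\beta=\sqrt b$ and $j=\lceil5q\rceil$, it follows that

$$\beta R^2\le K,\qquad\beta^j\ge e^\ell b^{q/2}>8e^\ell. \tag{8}$$

### A.2 Refining each ball

Let $S$ be a set of visible points in one ball of radius $R$, at mutual distances at least $4\sqrt j$. We show that $|S|\le2e^{K/2}$. Taking $S$ maximal then proves the lemma. The recentering below is in the spirit of the Elias–Bassalygo argument for codes [21].

Suppose that $|S|>2e^{K/2}$, and consider

$$F(z)=\sum_{x\in S}e^{-\beta|x-z|^2/2}.$$

By (8), $F>2$ at the center of the ball. Translations act unitarily on $\mathcal H$, so we may assume that the global maximum of $F$ is at $0$.

Define the probability measure $\pi(x)=e^{-\beta|x|^2/2}/F(0)$ on $S$. The inequality $F(z)\le F(0)$ reads

$$\int e^{\beta\langle x,z\rangle}d\pi(x)\le e^{\beta|z|^2/2}\qquad\text{for all }z.$$

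Thus $\pi$ is subgaussian with variance parameter $1/\beta$. In particular, for every unit vector $e$,

$$\int\langle x,e\rangle^{2j}d\pi(x)\le2(2j/\beta)^j.$$

At most one point of $S$ has $|x|<2\sqrt j$, and its mass is less than $1/2$. Let $\pi'\le2\pi$ be $\pi$ conditioned on the remaining points. Then

$$\iint\cos^{2j}\angle(x,y)\,d\pi'(x)\,d\pi'(y)\le4(2\beta)^{-j}\le\beta^{-j}.$$

For these points, let $v(x)$ be the part of $\Psi(x)$ of degree at least $j$. Since $s\ge1$, the Poisson lower tail gives

$$|\Psi(x)-v(x)|^2\le e^{j-|x|^2/2}\le e^{-j}\le\gamma^2/4.$$

Hence $|Pv(x)|\ge\gamma/2$. By Cauchy–Schwarz over degrees and scales, $|\langle v(x),v(y)\rangle|\le|\cos\angle(x,y)|^j$.

Now (7) gives $(\gamma/2)^4\le2Q\beta^{-j}$, that is, $\beta^j\le8e^\ell$. This contradicts (8). ∎

## Appendix B. Predictable vectors and nets

### B.1 Proof of Lemma 2

By scaling, take $b=1$. Set the coefficients to zero from the first time at which their running sum of squares would exceed $1$. This preserves predictability, and leaves $\psi$ unchanged when $|\psi|\le1$. Append one step, with an independent standard Gaussian vector, whose coefficient brings the sum of squares to exactly $1$.

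Let $X_t=\sum_{m\le t}a_m\xi_m$ and $v_t=\sum_{m\le t}a_m^2$. For each $z\in\mathbb R^N$, the process $\exp(i\langle z,X_t\rangle+|z|^2v_t/2)$ is a bounded martingale. So the final value of $X$ is standard Gaussian.

The process $\sum_iw_i(X_{t,i}^2-v_t)$ is also a martingale, and its penultimate value is $Y(\psi)$. By Jensen's inequality, the moment generating function of $Y(\psi)$ is at most that of the final value. The Chernoff bound (3) therefore applies. ∎

### B.2 Proof of Lemma 3

*Points.* Put $\gamma=\eta^2/(256T)$. At each time $t$, after $e_t$ is chosen and before $\xi_t$ is revealed, we extend a list $z_1,z_2,\dots$. We extend it to a maximal $\gamma/\sqrt T$-separated set of rational points in the open set

$$\{x\in\mathbb R^K:|P_t\Psi(x)|>\gamma\}.$$

These open sets increase with $t$. Choosing greedily in a fixed enumeration makes the construction measurable. By Lemma 1 and a volume comparison, the list never has more than $n=\lfloor Qp^{K/2}(T/\gamma)^{CK}\rfloor$ entries.

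If $z_i$ is entered at time $t_i$, define

$$\psi_i=\sum_{t\ge t_i}\langle\Psi(z_i),e_t\rangle e_t=(P-P_{t_i-1})\Psi(z_i).$$

Set $\psi_i=0$ for unused indices $i\le n$ and for $i=0$. These vectors are predictable and have norm at most $1$.

Every $P\Psi(x)$ is within $2\gamma$ of some $\psi_i$. If $|P\Psi(x)|\le\gamma$, use $\psi_0$. Otherwise let $t$ be the first time with $|P_t\Psi(x)|>\gamma$. Some $z_i$ with $t_i\le t$ satisfies $|x-z_i|\le\gamma/\sqrt T$. As $\Psi$ is $\sqrt T$-Lipschitz,

$$|P\Psi(x)-\psi_i|\le|P_{t_i-1}\Psi(x)|+|\Psi(x)-\Psi(z_i)|\le2\gamma.$$

*Short chords.* For a unit direction $e$, we have $|\partial_e\Psi|\ge1$ and $|\partial_e^2\Psi|\le\sqrt3\,T$. By Taylor's theorem, $u(y+re,y)$ is within $\sqrt3\,Tr$ of the normalized vector $\partial_e\Psi(y)$. Put $r_0=\eta/(8T)$. Every unit chord with $|x-y|<r_0$ is then within $\eta/2$ of one with $|x-y|=r_0$.

*Long chords.* If $|x-y|\ge r_0$, then $d=|\Psi(x)-\Psi(y)|\ge r_0/2$. For suitable $i,m$,

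$$|Pu(x,y)-(\psi_i-\psi_m)/d|\le4\gamma/d\le\eta/4.$$

Rounding $1/d$ down to a multiple of $\eta/8$ costs at most another $\eta/4$.

The required net therefore consists of the vectors $a(\psi_i-\psi_m)$, where $0\le i,m\le n$ and $a$ is a multiple of $\eta/8$ in $[0,16T/\eta]$. Its length is at most $Q^2p^K(T/\eta)^{CK}$. Its coefficients vanish until $z_1$ is entered. ∎

### B.3 Proof of Lemma 4

For $m\ge0$, put

$$\eta_m=2^{-m-1}\sqrt{K/\zeta},\qquad\zeta_m=\zeta+(C_0+4)K\ln(1/\eta_m),$$

and let $\mathcal N_m$ be a predictable $\eta_m$-net. Since $K\ln(1/\eta_0)\le2\sqrt{K\zeta}$, we have

$$\sqrt{\zeta_0}\le\sqrt\zeta+C\sqrt K,\qquad\zeta_m\le C(m+1)\zeta.$$

Apply Lemma 2 to every member of $\mathcal N_0$, with $b=1+\eta_0$ and level $\zeta_0$. For $m\ge1$, apply it with $b=6$ and level $2\zeta_m$ to all vectors

$$g_\pm=\frac{\psi-\psi'}{\eta_m}\pm(\psi+\psi'),\qquad\psi\in\mathcal N_m,\quad\psi'\in\mathcal N_{m-1}.$$

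For each of the two forms, the total failure probability is at most $2\delta\eta_0^4+4\delta\sum_{m\ge1}\eta_m^8<\delta/2$. Suppose that none of these bounds fails.

Given a unit chord $u$, choose $\psi_m\in\mathcal N_m$ within $\eta_m$ of $Pu$. Then

$$|Y(\psi_0)|\le2\sigma\big(\sqrt\zeta+C\sqrt K\big)+C\sigma^2\zeta.$$

For $\psi=\psi_m$ and $\psi'=\psi_{m-1}$, we have $|g_\pm|\le6$. Polarization gives

$$|Y(\psi_m)-Y(\psi_{m-1})|=\tfrac14\eta_m|Y(g_+)-Y(g_-)|\le C\eta_m\big(\sigma\sqrt{\zeta_m}+\sigma^2\zeta_m\big). \tag{9}$$

These increments sum to at most $C\sigma\sqrt K+C\sigma^2\zeta$. The forms are continuous on the finite dimensional space $E$, so

$$|Y(Pu)|,\ |Y_0(Pu)|\le\Delta:=2\sigma\big(\sqrt\zeta+C\sqrt K\big)+C\sigma^2\zeta.$$

For evaluated or named endpoints, $Pu=u$. The assumption $M\ge C\zeta$ makes $\Delta\le1/4$. Then (2) gives $\mathcal D\le\Delta/2+C\Delta^2$, which proves (5). ∎

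## Appendix C. Finding a distorted chord

We prove Theorem 2, first for large $\Lambda/K$ and then for bounded $\Lambda/K$. Let $\kappa\le1/4$ be a small constant, depending on $\theta$.

### C.1 Predicting many nearly orthogonal points

Choose $m=\lceil Q/4^K\rceil$ cubes in the box, with disjoint interiors and side $a=\kappa\sqrt{p/K}$. This is possible because $\prod_\alpha\lfloor L_\alpha/a\rfloor\ge3\mathcal V\ge m$.

In the cube with center $z$, query the points $z+h\alpha$, for $\alpha\in\mathbb N^K$ with $|\alpha|\le p$, where $h>0$ is small. This uses $m\binom{K+p}{p}\le Q$ queries. For $m=1$ the inequality follows from (1). For $m\ge2$ it follows from $m\le2Q/4^K$ and $\binom{2K}{K}\le4^K/2$.

Let $P$ now denote the projection onto the span of these queries, which is deterministic. After translating $z$ to $0$, the derivatives of $\Phi$ of order at most $p$ span all degrees at most $p$. For $x$ in the cube, the squared distance of $\Phi(x)$ from that span is

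$$\mathbb P[\mathrm{Poisson}(|x-z|^2)>p]\le|x-z|^2/p\le\kappa^2/4.$$

Finite differences of the queries converge to these derivatives as $h\to0$. For small $h$ we therefore have $|\Phi(x)-P\Phi(x)|\le\kappa$ on all the cubes.

Put $r=\sqrt{2\ln(1/\kappa)}$, and let $X$ be a maximal $r$-separated subset of the union of the cubes. Distinct points of $X$ satisfy $0\le\langle\Phi(x),\Phi(y)\rangle\le\kappa$. A ball of radius $r$ has volume at most $(2\pi er^2/K)^{K/2}$, and the cubes have total volume $ma^K$. Hence

$$2\ln|X|\ge\Lambda-C_\kappa K. \tag{10}$$

Keep $n=\min(|X|,\lfloor e^{\kappa M/2}\rfloor)$ of these points, and set $H=2\ln n$. Then $\sigma^2H\le\kappa$, and $H$ is large when $M$ and $\Lambda/K$ are large.

Among the unit chords $u$ of these $n$ points, the search names the one that maximizes $Y(Pu)$. It can compute these values from its answers.

### C.2 The largest distortion among these points

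In this subsection, $o(1)$ denotes a quantity that tends to zero as $\kappa\to0$ and $H\to\infty$. For a unit vector $u$ and fixed $\lambda$,

$$\ln\mathbb E\exp\big(\lambda\sqrt H\,Y(u)/\sigma\big)=\lambda^2H\big(1+O(|\lambda|\sigma\sqrt H)\big).$$

By the Gärtner–Ellis theorem [8], $Y(u)/(\sigma\sqrt H)$ obeys a large deviation principle with speed $H$ and rate $y^2/4$. So the event $\mathcal E_u=\{Y(u)\ge2\sigma\sqrt H\}$ has probability $e^{-H+o(H)}$.

Suppose that $\langle u,u'\rangle=\varrho$. Then $Y(u)+Y(u')=(1+\varrho)Y(e)+(1-\varrho)Y(f)$ for some orthonormal $e,f$, and the two terms are independent. Chernoff's bound with $\lambda=1/(1+\varrho^2)$ gives

$$\mathbb P[\mathcal E_u\cap\mathcal E_{u'}]\le\exp\Big(-\frac{2H}{1+\varrho^2}+o(H)\Big).$$

Chords with disjoint endpoints have $\varrho=O(\kappa)$. Chords sharing one endpoint have $|\varrho|=1/2+O(\kappa)$. The number $W$ of events $\mathcal E_u$ that occur therefore satisfies $\mathbb EW=e^{o(H)}$ and

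$$\mathbb EW^2\le\mathbb EW+n^3e^{-8H/5+o(H)}+n^4e^{-2H+o(H)}=e^{o(H)}.$$

Hence $\mathbb P[W>0]\ge(\mathbb EW)^2/\mathbb EW^2=e^{-o(H)}$.

To raise this probability, consider

$$F=\max_u\Big(\frac{|AGu|}{\sqrt M}-\frac{|Gu|}{\sqrt N}\Big).$$

This is a $3\sigma$-Lipschitz function of finitely many standard Gaussians. By (3) with $\zeta=2H$, all $Y(u)$ and $Y_0(u)$ are $o(1)$ outside an event of probability $O(e^{-H})$. When this holds, the quantity maximized in $F$ equals $Y(u)/(2+o(1))$.

Thus $F\ge(1-o(1))\sigma\sqrt H$ with probability at least $e^{-o(H)}$. Gaussian concentration,

$$\mathbb P[|F-\mathbb EF|>y]\le2e^{-y^2/(18\sigma^2)},$$

first forces $\mathbb EF\ge(1-o(1))\sigma\sqrt H$. It then shows that

$$\max_uY(u)\ge(2-o(1))\,\sigma\sqrt H$$

with probability $1-o(1)$.

Finally, $|u-Pu|\le2\kappa$ for every chord under consideration. Polarization as in (9), together with (3), gives $\max_u|Y(u)-Y(Pu)|\le C\kappa\sigma\sqrt H$ with probability $1-O(e^{-H})$. By (2), the named chord therefore has distortion at least $(1-o(1))\sigma\sqrt H$.

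Fix $\kappa$ small enough in terms of $\theta$, and then take $M$ and $\Lambda/K$ large. If $n=|X|$, then (10) gives $\mathcal D\ge(1-\theta)\sigma\sqrt\Lambda$. Otherwise $\sigma\sqrt H\ge\sqrt\kappa/2$, so $\mathcal D\ge c_\theta$. This proves both claims when $\Lambda\ge C'_\theta K$.

### C.3 The case of bounded $\Lambda/K$

Suppose that $\Lambda<C'_\theta K$. By enlarging $C_\theta$, we may assume that $d=\min(K,M)$ is large. All estimates below hold with probability tending to one as $d\to\infty$.

The first $d$ partial derivatives of $\phi$ at an interior point $x_0$ form an $N\times d$ standard Gaussian matrix $J$, with $\|J\|\le3\sqrt N$. Condition on its first column. The other entries in the first row of $J^{\mathsf T}\mathrm{diag}(w)J$ are independent centered Gaussians, with variance

$$\sum_iw_i^2J_{i1}^2\ge\sigma^4M/2\ge\sigma^2/4.$$

So this matrix has norm at least $\sigma\sqrt d/4$. By (2), some tangent vector $Je$ has distortion at least $c\sigma\sqrt d\ge c_\theta\min(\sigma\sqrt\Lambda,1)$.

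The search estimates $J$ by finite differences of step $h$, using $d+1\le Q$ queries. It picks the unit vector $e$ of greatest estimated distortion, and names $x_0$ and $x_0+he$. Almost surely $J$ is injective, so as $h\to0$ the distortion of this chord converges to the greatest distortion of a vector $Je$. Taking $h$ small proves the theorem. ∎

## Appendix D. Matérn manifolds

### D.1 Smoothness different from one

Consider a unit chord with $|x-y|=r$. Its squared norm is distributed over the scales $s$. Up to constant factors and normalization, the density with respect to $ds/s$ is

$$f(s)=\min(1,sr^2)\,s^{-\mu}e^{-1/s}.$$

Put $a=\min(1,\mu,|1-\mu|)>0$. Let $s_r=r^{-2}$ if both $\mu<1$ and $r<1$, and let $s_r=1$ otherwise. In each case,

$$f(s)\le C_\mu f(s_r)\min(s/s_r,\,s_r/s)^a,\qquad\int f\,\frac{ds}s\ge c_\mu f(s_r).$$

Hence the fraction of the squared norm outside $[s_r/T,s_rT]$ is at most $C_\mu T^{-a}$. Given $\eta\le1/2$, choose $2\le T\le\eta^{-C_\mu}$ to make this fraction at most $\eta^2/8$.

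For $m\in\mathbb Z$, let $\Psi_m(x)$ be the restriction of $\Psi(x)$ to the window $s\in[T^m,T^{m+3})$, normalized to unit length. Every unit chord of $\Psi$ is within $\eta/2$ of a unit chord of some $\Psi_m$.

After rescaling $x$, the measure defining $\Psi_m$ is supported on $[1,T^3]$. The proof of Lemma 3 uses only that the $e_t$ are orthonormal and chosen before their answers. It therefore gives a predictable $\eta/2$-net for the chords of each $\Psi_m$. (In Lemma 1, replace the subspace by its projection onto the window, which cannot reduce visibility.)

Put $\gamma=\eta^2/(1024T^3)$. Say that window $m$ *opens* at the first time $t$ with $\sup_x|P_t\Psi_m(x)|>\gamma$. The net of that window has zero coefficients until then.

Windows whose indices are congruent modulo $3$ are orthogonal. Choosing one visible unit vector in each open window, Bessel's inequality shows that at most $6Q/\gamma^2$ windows ever open. Number them in order of opening, breaking ties by $m$. The $i$th vector in the net of the $j$th window to open is then predictable, if we take it to be zero when there is no such window.

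These vectors, together with zero, form a predictable $\eta$-net of length at most

$$Q^3p^K\eta^{-C_\mu K}\le e^{2\Lambda}\eta^{-C_\mu K}.$$

Lemma 4 now proves Theorem 3(a). ∎

### D.2 Smoothness one

Here $d\nu=s^{-2}e^{-1/s}ds$. We work on a unit segment in the box, with midpoint $x_0$. Let $B(h,h')=\sum_iw_i(Gh)_i(Gh')_i$ be the bilinear form of $Y$. Put

$$n=\min\big(\lfloor(Q-1)/2\rfloor,\lfloor M/16\rfloor\big),\qquad r_j=\rho^j,$$

where $\rho$ is a small constant. In this subsection, $o(1)$ tends to zero with $\rho$, uniformly in all other quantities.

*The search.* Start from $S_0=0$. For $j=1,\dots,n$, set

$$h_j=\frac{\Psi(x_{j-1}+r_j)-2\Psi(x_{j-1})+\Psi(x_{j-1}-r_j)}{r_j},$$

$$b_j=\operatorname{sign}B(S_{j-1},h_j),\qquad S_j=S_{j-1}+b_jh_j,\qquad x_j=x_{j-1}+b_jr_j,$$

with $\operatorname{sign}0=1$. Name the points $x_n$ and $x_n+r_{n+1}$.

This takes $2n+1$ evaluations, which are used only through the vectors $Gh_j$. We may therefore regard the $h_j$ as the queries. Let $E$ be their span, and let $P$ project onto it.

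*The queries are nearly orthogonal.* At scale $s$, the vector $r_jh_j$ has squared norm

$$6-8e^{-sr_j^2/2}+2e^{-2sr_j^2}\le C\min(1,sr_j^2)^2.$$

Substitution and dominated convergence give

$$|h_j|^2=\int_0^\infty(6-8e^{-s/2}+2e^{-2s})\,\frac{ds}{s^2}+o(1)=8\ln2+o(1).$$

For $i<j$,

$$|\langle h_i,h_j\rangle|\le\frac C{r_ir_j}\int_0^\infty\min(1,sr_i^2)\min(1,sr_j^2)\frac{ds}{s^2}\le C\,\frac{r_j}{r_i}\Big(1+\ln\frac{r_i}{r_j}\Big).$$

Summing along rows shows that the Gram matrix of the $h_j$ is $(8\ln2)I+o(1)$ in operator norm.

*The final chord follows the signs.* Put $v=(\Psi(x_n+r_{n+1})-\Psi(x_n))/r_{n+1}$. The covariance $k$, extended evenly, is $C^1$. In terms of the Bessel function $K_0$ [2],

$$k'(y)=-2yK_0(\sqrt2|y|)=2y\ln|y|+c_0y+o(y)\qquad(y\to0),$$

for a constant $c_0$. It follows that $|v|^2\le Cn\ln(1/\rho)$.

The inner product $\langle v,h_j\rangle$ is an average of second differences of $k'$, divided by $r_j$. The linear terms cancel, so it is an average of

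$$2\big[(z-1)\ln|z-1|-2z\ln|z|+(z+1)\ln|z+1|\big]+o(1).$$

Here $z=(y-x_{j-1})/r_j$ with $y\in[x_n,x_n+r_{n+1}]$, so $z=b_j+O(\rho)$. Therefore $\langle v,h_j\rangle=4b_j\ln2+o(1)$. Inverting the Gram matrix gives

$$|Pv-S_n/2|\le o(1)\sqrt n,\qquad|S_j|^2\asymp j. \tag{11}$$

*The signs create distortion.* In the Gram–Schmidt basis, $G$ restricted to $E$ is an $N\times n$ standard Gaussian matrix. The following statements hold with probability tending to one as $n\to\infty$.

- For all $h\in E$, we have $\tfrac12\sqrt M|h|\le|AGh|\le2\sqrt M|h|$ and $|Gh|\le2\sqrt N|h|$. These are the standard Gaussian singular value bounds [22], since $n\le M/16$.
- $\|B|_E\|\le C\sigma\sqrt n$, by (4).
- $|\operatorname{tr}B|_E|\le\sigma n$, by Chebyshev's inequality.

By the choice of signs,

$$Y(S_n)=\sum_jY(h_j)+2\sum_j|B(S_{j-1},h_j)|.$$

On $E$ we have $\sum_jh_j\otimes h_j=(8\ln2)I+o(1)$. So the first sum has absolute value at most $C\sigma n+o(1)\sigma n^{3/2}$.

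Given the past, $B(S_{j-1},h_j)$ is Gaussian with variance

$$\tau_j^2=|(I-P_{j-1})h_j|^2\sum_iw_i^2(GS_{j-1})_i^2.$$

Whatever its conditional mean, its absolute value is at least $\tau_j/2$ with conditional probability greater than $0.6$. By Azuma's inequality, this happens for at least half of the indices $j>n/2$, with probability tending to one.

On the events listed above, $\tau_j^2\ge c\sigma^4|AGS_{j-1}|^2\ge c\sigma^2(j-1)$. The second sum is thus at least $c\sigma n^{3/2}$, with $c$ independent of $\rho$.

Now fix $\rho$ small enough. For large $n$, (11) and the bound on $\|B|_E\|$ give

$$Y(Pv)\ge c\sigma n^{3/2}\ge c'\sigma\sqrt n\,|v|^2.$$

Conditionally on the vectors $Gh_j$, the remainder $G(v-Pv)$ is centered Gaussian with covariance $|v-Pv|^2I$. Hence $Y(v)-Y(Pv)$ has conditional mean zero and, on the events above, standard deviation at most $C\sigma|v|^2$.

With probability tending to one, we therefore have $Y(v)\ge c\sigma\sqrt n|v|^2$ and $|Gv|\le4\sqrt N|v|$. By (2),

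$$\mathcal D\ge c\sigma\sqrt n\ge c\min\{\sqrt{Q/M},\,1\}.$$

This proves Theorem 3(b). ∎
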